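# Counting cuts and boxes in minimax recourse programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage minimax recourse programs with a compact convex first-stage set, in which the distribution ranges over all measures on $S$ given scenarios that satisfy $L$ moment inequalities. Riis and Andersen proposed two L-shaped algorithms and a branch and bound algorithm for these problems and proved that they are finite. We study how the work grows with $S$ when $L$ and the dimensions are fixed.

For linear recourse with technology matrices of joint rank $d\ge1$, both L-shaped algorithms take $\Theta(S^{\min\{L+1,\lfloor (d+L+1)/2\rfloor\}})$ iterations in the worst case to terminate exactly. For $d\ge2$ the lower bound uses a specified rule for ties among worst-case distributions.

For pure integer recourse with $m$ rows, an integral recourse matrix, a fixed technology matrix and tender variables of bounded range, the domain can be covered by $O(S^{\min\{m,\lfloor (m+L+1)/2\rfloor\}})$ boxes on which the recourse function is constant. This order is best possible, and the lower bound also applies to the number of nodes under every branching rule. Finally, when $m$ grows, a single moment condition can force $m^{\Omega(\log m)}$ nodes although $O(m^2)$ boxes suffice.

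*Keywords:* Stochastic Programming; Minimax Criterion; Moment Conditions; Lower Bounds.

## 1 Introduction

A decision maker who knows only a few moments of the random data may plan against the worst distribution that has those moments. If the possible outcomes are scenarios $\xi_s=(q_s,h_s,T_s)$, $s=1,\dots,S$, this leads to the problem

$$\min_{x\in X}\ cx+R(x),\qquad R(x):=\max_{p\in\mathcal P}\sum_{s=1}^S p_s\Phi(x,\xi_s). \tag{1.1}$$

Here $X\subseteq\mathbb R^{n_1}$ is non-empty, compact and convex, and

$$\Phi(x,\xi_s):=\min\{q_sy\mid Wy\ge h_s+T_sx,\ y\in Y\},$$

where $W$ is an $m\times n_2$ matrix and $Y$ is $\mathbb R^{n_2}_+$ or $\mathbb Z^{n_2}_+$. We absorb the right-hand sides of the $L$ moment conditions into vectors $g_s\in\mathbb R^L$, so that

$$\mathcal P:=\Big\{p\in\mathbb R^S_+\ \Big|\ \sum_s p_s=1,\ \sum_s p_sg_s\le0\Big\}.$$

As in Riis and Andersen [18], we assume complete recourse and dual feasibility, so $\Phi$ is finite. We also assume $\mathcal P\neq\emptyset$.

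Riis and Andersen adapted the L-shaped method and its multicut version to (1.1) with linear recourse. For integer recourse they adapted the branch and bound method of Ahmed, Tawarmalani and Sahinidis [1]. Their finiteness proofs yield two crude counts. A vertex of $\mathcal P$ has at most $L+1$ atoms, so there are $O(S^{L+1})$ optimality cuts. In the integer case the recourse function is constant on each of $O(S^m)$ grid cells.

We determine how far these counts can be improved. Let $d$ be the rank of the matrix obtained by stacking $T_1,\dots,T_S$. For fixed dimensions and fixed $L$, the correct exponents are

$$\kappa_{\rm lin}=\min\Big\{L+1,\Big\lfloor\frac{d+L+1}2\Big\rfloor\Big\},\qquad \kappa_{\rm int}=\min\Big\{m,\Big\lfloor\frac{m+L+1}2\Big\rfloor\Big\}.$$

The first governs the number of affine pieces of $R$ and the longest run of either L-shaped algorithm to exact termination. The second governs the number of boxes of constancy, for integral $W$, fixed $T$ and bounded range of $Tx$. Thus every two moment conditions raise the integer exponent by one, until the full grid is needed at $L=m-1$.

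Finite convergence has since been proved for wider classes of minimax problems, e.g. by Bansal, Huang and Mehrotra [3] and by Luo, Dey and Mehrotra [13]. For a known distribution, iteration estimates based on counting facets appear in Birge and Louveaux [9] and Biel and Johansson [8]. Lower bounds for cutting plane methods in terms of dimension and accuracy are given by Nesterov [16] and, for distributionally robust problems, by Zhang and Sun [19]. For lower bounds on branch and bound trees in integer programming we refer to Dey, Dubey and Molinaro [10]. We know of no earlier sharp bounds in terms of $S$ and $L$.

The closest results are geometric. For $d=1$, the number of pieces of $R$ is essentially the size of a planar shadow of a polytope, whose maximal order was found by Amenta and Ziegler [2]. A function with many pieces need not make an algorithm slow, however, and our main task in the linear case is to make the algorithms generate a constant fraction of the pieces. For $L=0$, the integer bound is essentially the known bound for unions of orthants; see Bayer, Peeva and Sturmfels [5] and Kaplan, Rubin, Sharir and Verbin [12].

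Section 2 collects facts about the inner maximization. Sections 3 and 4 treat linear and integer recourse, respectively, and Section 5 states what remains open.

## 2 The Inner Maximization Problem

Linear programming duality gives, for $w\in\mathbb R^S$,

$$\max_{p\in\mathcal P}\sum_sp_sw_s=\min\{\theta\mid \theta+\lambda g_s\ge w_s\ \ (s=1,\dots,S),\ \lambda\in\mathbb R^L_+\}. \tag{2.1}$$

Both sharp upper bounds rest on the following form of McMullen's upper bound theorem [15].

**Lemma 2.1.** *Let $D\ge1$ be fixed.*

*(a) A polyhedron in $\mathbb R^D$ defined by $n$ inequalities has $O(n^{\lfloor D/2\rfloor})$ faces.*

*(b) Let $A$ be a $D\times n$ matrix of rank $D$, and let $\{y\mid yA\ge v\}\ne\emptyset$. There is a family of $O(n^{\lfloor D/2\rfloor})$ dual feasible bases that contains an optimal basis of $\max\{vp\mid Ap=\beta,\ p\ge0\}$ for every $\beta$ for which this problem is feasible.*

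*The constants depend only on $D$.*

*Proof.* Part (a) follows from the upper bound theorem after intersecting the polyhedron with a cube whose interior meets every non-empty face.

For (b), replace $v$ by $v-(\epsilon,\epsilon^2,\dots,\epsilon^n)$. For small $\epsilon>0$ the dual polyhedron is non-empty and non-degenerate, so its vertices correspond bijectively to the dual feasible bases. These bases are also dual feasible for $v$, since there are finitely many bases and $\epsilon$ is small. For every feasible $\beta$ one of them is primal feasible. Now apply (a). □

**Remark 2.1.** In our examples we prescribe the vectors $g_s$ freely. This requires nothing beyond upper bounds on means. Append $L$ zero columns to $W$, and give them the cost vector $g_s+C\mathbf 1\ge0$ in scenario $s$. These idle columns do not change $\Phi$, and the moment conditions say that their mean costs are at most $C$.

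## 3 Bounds for Linear Recourse Models

Let $Y=\mathbb R^{n_2}_+$ and $d\ge1$. We recall Algorithms 1 and 2 of [18]. In iteration $\nu$, both minimize $cx+\theta$ over $x\in X$ subject to the cuts found so far. They stop if the minimum equals the best objective value found. Otherwise they compute optimal second-stage dual solutions $\pi^\nu_s$ and a worst-case distribution $p^\nu$ at the master solution $x^\nu$.

- Algorithm 1 adds the cut $\theta\ge\ell^\nu(x):=\sum_sp^\nu_s\pi^\nu_s(h_s+T_sx)$ if it is violated.
- Algorithm 2 has further variables $\sigma_s$. It adds those of the cuts $\sigma_s\ge\pi^\nu_s(h_s+T_sx)$ and $\theta\ge\sum_sp^\nu_s\sigma_s$ that are violated.

We adopt two usual conventions. The vectors $\pi_s^\nu$ and $p^\nu$ are vertices. The first master problem, which is unbounded, returns some $x^0\in X$ with $\theta$ and $\sigma$ so low that all cuts are added. Constants in this section depend only on $d$, $L$, $m$ and $n_2$.

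**Proposition 3.1.** *The function $R$ is the maximum of $O(S^{\kappa_{\rm lin}})$ affine functions, and every run of Algorithm 1 or 2 has $O(S^{\kappa_{\rm lin}})$ iterations.*

*Proof.* Each second-stage dual polyhedron has at most $b=\binom{m+n_2}{m}$ vertices. The polytope $\mathcal P$ has $O(S^{L+1})$ vertices, each with at most $L+1$ atoms. Hence there are $O(S^{L+1})$ possible functions $\ell^\nu$, and $R$ is their maximum.

All these functions depend on $x$ through $d$ linear forms. In those coordinates, (2.1) exhibits the epigraph of $R$ as a projection of a polyhedron in $\mathbb R^{d+L+1}$ with at most $bS+L$ inequalities. Distinct faces of the epigraph have distinct faces as preimages. By Lemma 2.1(a), the epigraph has $O(S^{\lfloor(d+L+1)/2\rfloor})$ faces. This proves the first claim.

Call iteration $\nu$ *productive* if $\theta^\nu<R(x^\nu)$. In an unproductive iteration the master value equals the optimal value and $x^\nu$ is optimal, so the algorithm stops at the latest in the next iteration.

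For productive iterations $\nu<\mu$ of Algorithm 1 we have

$$\ell^\nu(x^\mu)\le\theta^\mu<R(x^\mu). \tag{3.1}$$

Thus $\ell^\nu\ne\ell^\mu$. Moreover, $\ell^\nu$ is tight on the smallest face of the epigraph containing $(x^\nu,R(x^\nu))$, so these faces also differ for $\nu$ and $\mu$. Both counts therefore bound the number of productive iterations.

In Algorithm 2, at most $bS$ iterations add a cut on some $\sigma_s$. In any other productive iteration $\nu$ we have $\sigma^\nu_s\ge\Phi(x^\nu,\xi_s)$ for all $s$, so the cut $\theta\ge p^\nu\sigma$ is violated and added. For two such iterations $\nu<\mu$ we get $\theta^\mu\ge p^\nu\sigma^\mu\ge\ell^\nu(x^\mu)$, which is (3.1) again. Since $\kappa_{\rm lin}\ge1$, the proof is complete. □

For the lower bound we first represent many tangents of the hyperbola $1/t$ with few scenarios. The construction is a deformed product in the sense of [2], and it uses reflections in the manner of Ben-Tal and Nemirovski [7].

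Say that a function $G$ has *type* $(k,n)$ if $G(x)=\min_{\lambda\in\mathbb R^k}\max_{s\le n}A_s(x,\lambda)$, where the $A_s$ are affine and the minimum is attained.

**Lemma 3.1.** *For integers $K\ge2$ and $r\ge1$, the function*
$$\psi(t)=\max_{i=0,\dots,K^r}\,(2^{1-i}-4^{-i}t)$$
*has type $(2r-2,\ r(K+1))$.*

*Proof.* For $z=(z',z'')\in\mathbb R^2$ put $B_i(z)=2^{-i}z'+2^iz''$, and let $P_n=\{z\mid B_i(z)\ge2,\ i=0,\dots,n\}$. The epigraph of $\psi$ is $P_{K^r}$. We claim that $z\in P_{Kn}$ if and only if some $w\in P_n$ satisfies, for $k=0,\dots,K$,

$$B_{kn}(z)\ge B_0(w)\quad(k\text{ even}),\qquad B_{kn}(z)\ge B_n(w)\quad(k\text{ odd}). \tag{3.2}$$

Suppose that such a $w$ exists. For $0\le e\le n$ we have $B_e=\alpha B_0+\beta B_n$ with $\alpha,\beta\ge0$. Comparing coefficients shows that $B_{j\pm e}=\alpha B_j+\beta B_{j\pm n}$ for every $j$. Each integer $i\in[0,Kn]$ can be written as $j\pm e$, where $j$ is an even multiple of $n$ and both $j$ and $j\pm n$ lie in $[0,Kn]$. Hence $B_i(z)\ge B_e(w)\ge2$.

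Conversely, the vertices of $P_{Kn}$ are $z(u)=\rho\,(2^u,2^{-u})$ for $u=\frac12,\frac32,\dots,Kn-\frac12$, where $\rho=2/(2^{1/2}+2^{-1/2})$. The number $B_i(z(u))=\rho(2^{u-i}+2^{i-u})$ is an increasing function of $|u-i|$. Let $e$ be the distance from $u$ to $2n\mathbb Z$. Even multiples of $n$ are at distance at least $e$ from $u$, and odd multiples at distance at least $n-e$. So $w=z(e)\in P_n$ satisfies (3.2) for $z=z(u)$. The points $z$ that admit some $w$ form a convex set. This set is closed under adding recession directions of $P_{Kn}$, since every $B_{kn}$ is non-negative on them. The claim follows.

Thus $\theta\ge\psi(t)$ if and only if there are points $z_1\in P_K$ and $z_2,\dots,z_r$, with $z_r=(t,\theta)$, such that each pair $(z,w)=(z_{j+1},z_j)$ satisfies (3.2) for $n=K^j$. This is a system of $r(K+1)$ inequalities.

Substitute $z_j''=\zeta_j+j\theta/r$ for $j<r$, and move all terms to the left. The coefficients of $\theta$ become
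$$2^i/r,\qquad \big(2^{kn}(j+1)-j\big)/r\quad(k\text{ even}),\qquad \big(2^{kn}(j+1)-2^nj\big)/r\quad(k\text{ odd}).$$
All are positive. Each inequality therefore bounds $\theta$ from below by an affine function of $t$ and the $2r-2$ variables $z_j',\zeta_j$. □

Next we build a counter whose leading digit is driven by $\psi$. Fix $d,r\ge1$ and an odd $K\ge3$. Put $N_1=K^r+1$ and $N_j=K+1$ for $2\le j\le d$, so that all $N_j$ are even. Let
$$\eta=\frac{2^{-N_1}}{d(K+1)},\qquad M=\frac2\eta+(d+1)(K+1).$$
For $0\le i<N_j$ define

$$\ell_{1,i}(t)=2^{1-i}-4^{-i}t,\qquad \ell_{j,i}(t)=\eta\,(N_j-i-M^{-i}t)\quad(j\ge2),$$

and put $\ell_{j,N_j}=0$ and $f_j=\max_i\ell_{j,i}$. We use the intervals $I_1=[1,2^{N_1+1}]$ and $I_j=[0,M^{N_j}]$ for $j\ge2$. On them $0\le f_1\le1$ and $0\le f_j\le\eta(K+1)$.

An *offset* for $j$ is a number $\delta=\sum_{k<j}f_k(x_k)$ with $x_k\in I_k$. Thus $0\le\delta\le2$, and $\delta=0$ if $j=1$. Let $t_{j,0}(\delta)$ be the left endpoint of $I_j$. For $1\le i\le N_j$ let $t_{j,i}(\delta)$ be the zero of $\delta+\ell_{j,i-1}$. The point $t=t_{j,i}(\delta)$ has two properties.

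(P1) The largest index attaining the maximum in $f_j(t)$ is $i$. It is the only one if $i<N_j$.

(P2) If $i'\le i-2$, then $\delta+\ell_{j,i'}(t)+\sum_{k>j}\max_{I_k}f_k\le0$.

To check these, note that the sum in (P2) is at most $d\eta(K+1)=2^{-N_1}$. For $j=1$ we have $t=2^i$. For $i<N_1$ the line $\ell_{1,i}$ is the tangent of the hyperbola at this point, and at $2^{N_1}$ all lines are non-positive. Also $\ell_{1,i'}(t)\le-2^{1-i'}$ for $i'\le i-2$. This gives (P1) and (P2).

For $j\ge2$ we have $t<M^i$, and $t\ge M^{i-1}$ if $i\ge1$. The lines of index below $i$ are non-positive at $t$. If $i<N_j$, then $\ell_{j,i}(t)>\eta(N_j-i-1)\ge0$, and no line of larger index exceeds $\eta(N_j-i-1)$. This gives (P1). For $i'\le i-2$ we get $\delta+\ell_{j,i'}(t)\le2+\eta(K+1-M)=-d\eta(K+1)$, which gives (P2).

The *cut* of a point $(x_j,\dots,x_d)$ is the affine function $\sum_{k\ge j}\ell_{k,i_k}$, where $i_k$ is the largest maximizing index at $x_k$ and the $k$th term acts on coordinate $k$. Put $x_k^*=t_{k,N_k}(0)$.

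We define lists $\Lambda_j(\delta)$ of points of $I_j\times\dots\times I_d$ recursively. The list $\Lambda_{d+1}$ has one empty point, whose cut is $0$. The list $\Lambda_j(\delta)$ consists of phases $i=0,\dots,N_j$. In phase $i$ the first coordinate is $t=t_{j,i}(\delta)$, and

- if $i$ is even, the other coordinates run through $\Lambda_{j+1}(\delta+f_j(t))$;
- if $i$ is odd, the phase has the single point $(t,x^*_{j+1},\dots,x^*_d)$.

By (P1) and induction, the sequence of cuts does not depend on $\delta$, and the last cut of phase $i$ is $\ell_{j,i}$ alone. The odd phases serve to make all earlier cuts on the later coordinates slack.

**Lemma 3.2.** *Let $\delta$ be an offset for $j$.*

*(a) Each point of $\Lambda_j(\delta)$ is the lexicographically smallest point of $I_j\times\dots\times I_d$ satisfying $\delta+\ell\le0$ for the cuts $\ell$ of all earlier points.*

*(b) The lexicographically smallest point of this box satisfying $\ell\le0$ for all cuts $\ell$ of the list is $(x_j^*,\dots,x_d^*)$.*

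*Proof.* We use downward induction on $j$, the case $j=d+1$ being trivial.

The point in (b) satisfies all the inequalities because $f_k(x_k^*)=0$. The last cut of phase $N_j-1$ forces $x_j\ge x_j^*$. Since $N_j$ is even and $\ell_{j,N_j}=0$, the cuts of phase $N_j$ are those of $\Lambda_{j+1}$. So (b) follows by induction.

For (a), consider a point of phase $i$ and put $t=t_{j,i}(\delta)$. The last cut of phase $i-1$, or the box itself if $i=0$, forces $x_j\ge t$. Fix $x_j=t$. The inequalities from phases up to $i-2$ then hold by (P2). Those from phase $i-1$ reduce to $\ell'\le0$, where $\ell'$ is the part of the cut in the later coordinates.

If $i$ is odd, $\ell'$ runs through all cuts of $\Lambda_{j+1}$, and (b) for $j+1$ gives the result. If $i$ is even, phase $i-1$ imposes no restriction. The earlier inequalities of phase $i$ read $\delta+f_j(t)+\ell'\le0$, and (a) for $j+1$ gives the result. □

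**Proposition 3.2.** *Fix $d\ge1$ and $L\ge0$. For every odd $K\ge3$ there is an instance with $O(K)$ scenarios, $L$ moment conditions, a box $X\subseteq\mathbb R^d$, $T_s=-I$, and $W=I$ apart from idle columns, with the following properties.*

*(a) The function $R$ has at least $K^{\kappa_{\rm lin}}$ affine pieces on $X$.*

*(b) Let $x^0$ be the upper corner of $X$, and break ties among worst-case distributions in favour of the largest expected cost at $x^0$. Then Algorithms 1 and 2 both take at least $2^{-d}K^{\kappa_{\rm lin}}$ iterations. If $d=1$, this holds however ties are broken.*

*Proof.* We may assume $d\le L+1$, since further variables can be fixed and further rows given zero cost. Put $r=1+\lfloor(L+1-d)/2\rfloor$. Then $r+d-1=\kappa_{\rm lin}$ and $k:=2r+d-3\le L$. Let $X=I_1\times\dots\times I_d$ and $G(x)=\sum_jf_j(x_j)$.

We first realize $G$ as a recourse function. By Lemma 3.1, $f_1=\max\{0,\psi\}$ has type $(2r-2,O(K))$. The other $f_j$ have type $(0,K+2)$. The identity
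$$G_1+G_2=\min_{\mu\in\mathbb R}\max\{2G_1+\mu,\ 2G_2-\mu\}$$
shows that adding functions of types $(k',n')$ and $(k'',n'')$ gives type $(k'+k''+1,n'+n'')$. Hence
$$G(x)=\min_{\lambda\in\mathbb R^k}\max_{s\le S}\,\big(w_s(x)-\lambda g_s\big)$$
with $S=O(K)$ and affine $w_s$.

Let $X'$ be a compact box containing $X$ in its interior. On $X'$ the minimizers $\lambda$ can be chosen bounded, by interpolating between the vertices of each region on which $G$ is affine. After translating $\lambda$, we may therefore impose $\lambda\ge0$. Duality now shows that $\mathcal P\ne\emptyset$ and that $G=\max_{p\in\mathcal P}\sum_sp_sw_s$ on $X'$. The remaining $L-k$ moment conditions are taken to be trivial.

Write $w_s(x)=\omega_s-\gamma_sx$. Choose $\Gamma$ such that $q_s:=\gamma_s+\Gamma\mathbf1>0$ for all $s$. Then choose $C$ so large that $h_s:=\frac{\omega_s+C}{q_s\mathbf 1}\mathbf1$ exceeds $x^0$ in every coordinate. On $X$ we obtain
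$$\Phi(x,\xi_s)=q_s(h_s-x)=w_s(x)+C-\Gamma\mathbf1x,$$
with unique dual solution $q_s$. Part (a) now follows from (P1).

Put $c=\Gamma\mathbf1+(\epsilon,\epsilon^2,\dots,\epsilon^d)$, and absorb the common term $C-\Gamma\mathbf 1x$ into $\theta$ and the $\sigma_s$. The algorithms then minimize $\sum_j\epsilon^jx_j+G(x)$. Only finitely many master problems can occur. For small $\epsilon>0$, each bounded master problem of Algorithm 1 therefore has a unique solution, namely the lexicographic minimizer of $(\theta,x_1,\dots,x_d)$.

Since $G$ vanishes near $x^0$, the first cut is $\theta\ge0$. Every later master solution has $\theta=0$, because $G(x^*)=0$.

Now let $x\in X$ lie below $x^0$ in every coordinate, and let $\ell$ be its cut. Each worst-case distribution at $x$ gives an affine minorant of $G$ that is tight at $x$. Its slopes are at most the right partial derivatives of $G$, which are the slopes of $\ell$. Moreover, $\ell$ agrees with $G$ on a small cube above $x$, so some vertex of $\mathcal P$ gives exactly $\ell$. The tie-breaking rule therefore returns $\ell$.

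By Lemma 3.2(a), Algorithm 1 follows the list $\Lambda_1(0)$ through phases $0,\dots,N_1-1$. It cannot stop there, since the master value is strictly below the optimal value $\sum_j\epsilon^jx_j^*$. These phases contain at least $\prod_j(N_j/2)\ge2^{-d}K^{r+d-1}$ points. If $d=1$, then $G$ is differentiable at all of them by (P1), so no rule is needed.

In Algorithm 2, the first iteration describes every $\Phi(\cdot,\xi_s)$ exactly on $X$. From then on its master problem projects onto that of Algorithm 1, and each productive iteration adds the cut $\theta\ge p^\nu\sigma$. It therefore visits the same points. □

**Remark 3.1.** In these instances every $\Phi(\cdot,\xi_s)$ is affine on $X$. With a known distribution one cut would suffice, so the whole effect is due to the minimax criterion. It disappears if the dual constraints in (2.1), with $w=\sigma$, are placed in the multicut master from the start. Every productive iteration then adds one of the at most $bS$ scenario cuts.

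**Remark 3.2.** The coefficients above are exponentially large in a power of $S$. Proposition 3.2 concerns the exact stopping test of [18], and it makes no claim about stopping at a fixed tolerance.

## 4 Bounds for Integer Recourse Models

Let $Y=\mathbb Z^{n_2}_+$. As in [18, Section 4], assume that $W$ is integral and that $T_s=T$ for all $s$. In the tender variables $\chi=Tx$, problem (1.1) is to minimize $F=\varphi+H$ over $\mathcal X=TX$, where

$$\varphi(\chi)=\min\{cx\mid x\in X,\ Tx=\chi\},\qquad H(\chi)=\max_{p\in\mathcal P}\sum_sp_s\Psi_s(\chi).$$

The function $\varphi$ is convex. The second-stage cost $\Psi_s(\chi)$ is a non-decreasing function of $\lceil h_s+\chi\rceil$. We denote the optimal value by $z^*$.

Algorithm 3 of [18] starts from a box $Q_0=\prod_j(l_j,u_j]\supseteq\mathcal X$. It splits boxes along hyperplanes $\chi_j=t$ for which $t+h_{sj}$ is integral for some $s$. Its lower bound for a box $Q$ is

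$$z(Q)=\min_QH+\min\{cx\mid x\in X,\ Tx\in\operatorname{cl}Q\}.$$

We need only two facts about it. Every leaf $Q$ of its tree satisfies $z(Q)\ge z^*$. A box on which $H$ is constant satisfies this inequality and is never split (see the proof of [18, Proposition 4.2]).

Let $\Delta$ bound the side lengths of $Q_0$. Up to Proposition 4.3, constants depend only on $m$, $L$ and $\Delta$. The admissible hyperplanes divide $Q_0$ into $O(S^m)$ half-open cells, on each of which $H$ is constant. We index the cells by vectors $k\in\mathbb Z^m_+$ in their natural order and write $H(k)$.

A *column* $i$ of scenario $s$ consists of a value $v_i$, a threshold cell $a_i$ and the vector $g_i=g_s$. It is *active* at $k$ if $a_i\le k$. We choose columns so that $\Psi_s(k)$ is the largest value of an active column of $s$.

This can be done with $n\le(\Delta+2)^mS$ columns. For each vector $z$ taken by $\lceil h_s+\chi\rceil$ on $Q_0$, use the second-stage cost at $z$ as the value, and the smallest cell with $\lceil h_s+\chi\rceil\ge z$ as the threshold. Then

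$$H(k)=\max\Big\{\sum_iv_ip_i\ \Big|\ p\ge0,\ \sum_ip_i=1,\ \sum_ip_ig_i\le0,\ p_i=0\text{ unless }a_i\le k\Big\}. \tag{4.1}$$

The idea of the next proof is to replace the support restriction in (4.1) by $m$ further moment conditions. Exponential coordinates are used in a related way for monomial ideals in [5].

**Proposition 4.1.** *The box $Q_0$ can be covered by $O(S^{\kappa_{\rm int}})$ boxes of cells on each of which $H$ is constant. Consequently $F$ has $O(S^{\kappa_{\rm int}})$ strict local minimizers, and*
$$z^*=\min_u\big(H(u)+\min\{cx\mid x\in X,\ Tx\le u\}\big),$$
*where $u$ runs through the upper corners of these boxes.*

*Proof.* The cells form a cover of size $O(S^m)$. It remains to find one of size $O(S^{\lfloor D/2\rfloor})$, where $D=m+L+1$. For $M>m$ and $\beta\in\mathbb R^m$ let

$$V(\beta)=\max\Big\{\sum_iv_ip_i\ \Big|\ p\ge0,\ \sum_ip_i=1,\ \sum_ip_ig_i\le0,\ \sum_ip_iM^{2a_{ij}}\le\beta_j\ \ (j\le m)\Big\}.$$

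By (4.1),

$$V(\beta)\ge H(k)\quad\text{whenever }\beta_j\ge M^{2k_j}\text{ for all }j. \tag{4.2}$$

Put $\beta(k)_j=M^{2k_j+1}$, and let $p$ be optimal for $\beta(k)$. Let $J$ be the set of columns in the support of $p$ that are active at $k$. Let $k^J\le k$ be the componentwise maximum of their thresholds.

An inactive column has $a_{ij}\ge k_j+1$ for some $j$, so $p$ gives the inactive columns total mass at most $m/M$. From any sequence $M\to\infty$, extract a subsequence on which $J$ is fixed and $p$ converges. The limit is feasible in (4.1) at $k^J$. Hence
$$H(k)\le\lim V(\beta(k))\le H(k^J)\le H(k).$$
It follows that $V(\beta(k))\to H(k)$. Since $H$ takes finitely many values, it also follows that $H(k^J)=H(k)$ for all large $M$, whichever optimal $p$ is used.

Let $\gamma>0$ be smaller than every positive difference of values of $H$. Fix $M$ so large that, for all $k$,

$$H(k^J)=H(k),\qquad V(\beta(k))+\frac{2m}{M}\max_i|v_i|<H(k)+\gamma. \tag{4.3}$$

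With slack variables, the linear program has $D$ independent rows and a feasible dual. Assign to each cell $k$ an optimal basis for $\beta(k)$ from the family in Lemma 2.1(b), together with the set $J$ of its basic solution. A basis admits at most $2^D$ sets $J$. So the cells fall into $O(S^{\lfloor D/2\rfloor})$ classes.

Consider one class. Let $k$ be a member, and let $k^+$ be the componentwise maximum of all members. Choose members $k^1,\dots,k^m$ with $k^j_j=k^+_j$, and put
$$\beta=\Big(1-\frac mM\Big)\beta(k)+\frac1M\sum_{j=1}^m\beta(k^j).$$
Then $\beta_j\ge M^{2k_j^+}$ for all $j$. The common basis stays optimal on the convex hull of these right-hand sides, so $V$ is affine there. By (4.2) and (4.3),
$$H(k^+)\le V(\beta)\le V(\beta(k))+\frac{2m}M\max_i|v_i|<H(k)+\gamma.$$
Thus $H(k^J)=H(k)=H(k^+)$. By monotonicity, $H$ is constant on the box of cells $[k^J,k^+]$, which contains the class. This gives the cover.

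If $u$ is the upper corner of one of the boxes, then $F\le\varphi+H(u)$ on the convex set $\{\chi\in\mathcal X\mid\chi\le u\}$, with equality in the box. This proves the formula for $z^*$. It also shows that a strict local minimizer of $F$ in the box is a strict local minimizer of the convex function $\varphi$ on that set. There is at most one such point. □

**Proposition 4.2.** *Fix $m\ge1$ and $L\ge0$. For every $K\ge1$ there is an instance with $O(K)$ scenarios, $L$ moment conditions, a box $X\subseteq\mathbb R^m$, $\Delta=1$ and a matrix $W$ independent of $K$, which has exactly $(K+1)^{\kappa_{\rm int}}$ optimal solutions. Every cover by boxes of constancy has at least this many boxes, and every run of Algorithm 3 has at least this many leaves.*

*Proof.* Put $r=\min\{m,L+1\}$ and $r'=\lfloor(m-r)/2\rfloor$, so that $r+r'=\kappa_{\rm int}$. The first-stage variables are $x_1,\dots,x_r$ and $r'$ further pairs $(x',x'')$, all in $[0,K]$. A remaining variable, if there is one, is fixed at $0$. Let
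$$cx=-\frac1r\sum_{i\le r}x_i-\sum_{\rm pairs}(x'+x''),\qquad T=\frac{I}{2K},\qquad Q_0=(-\tfrac12,\tfrac12]^m.$$

Let $W$ have the columns $e_j-e_{j'}$, $j\ne j'$, at cost zero, and the column $e_1$ at a scenario-dependent cost $v\ge0$. The second-stage cost for a right-hand side $\tau$ is then $v\,(\sum_j\lceil\tau_j\rceil)^+$.

Given $J\subseteq\{1,\dots,m\}$ and numbers $t_j\in[0,K-1]$ for $j\in J$, put $t_j=-K$ for $j\notin J$ and $h=-t/(2K)-(m-1)e_1$. On $X$, this scenario costs $v$ if $x_j>t_j$ for all $j\in J$, and nothing otherwise. We use the following scenarios of this kind.

- Group $i$, for $i=1,\dots,r$, has one scenario of constant cost $C_i$. For each $t=1,\dots,K$ it also has one that costs $C_i+t$ when $x_i>t-1$. Here $C_1=0$ and $C_i=K$ for $i\ge2$.
- For each pair and each $t=0,\dots,K-1$, one scenario costs $(m+1)K$ when $x'>t$ and $x''>K-1-t$.

The moment conditions give each of the groups $2,\dots,r$ probability at most $1/r$. Any remaining conditions are trivial.

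If $\lceil x'\rceil+\lceil x''\rceil>K$ for some pair, then a scenario of the second kind has positive cost. All mass may be put on it, so the objective is at least $K$. Otherwise the objective equals
$$\frac{(r-1)K}r+\frac1r\sum_{i\le r}(\lceil x_i\rceil-x_i)-\sum_{\rm pairs}(x'+x'').$$
The optimal solutions are therefore the integral points with $x'+x''=K$ for every pair. There are $(K+1)^{r+r'}$ of them.

Suppose that a box $Q$ contains the images of two of them. Their componentwise maximum $\hat x\in X$ also has its image in $Q$, and it differs from one of the two, say $x$. All non-fixed variables have negative cost, so
$$z(Q)\le H(Tx)+c\hat x<z^*.$$
Thus $Q$ is neither a leaf nor a box of constancy. □

A cover need not arise from successive splits, so Proposition 4.1 does not bound the tree of Algorithm 3. The next lemma does so in a special case. It uses the centerpoint theorem [14]: for every finite non-empty $U\subseteq\mathbb R^D$ there is a point of $\operatorname{conv}U$ such that each closed halfspace containing it contains at least $|U|/(D+1)$ points of $U$. For the use of centerpoints in cutting plane methods, see Basu and Oertel [4].

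Call a column *undecided* on a box if it is active on some but not all of its cells.

**Lemma 4.1.** *Suppose that at most $\nu$ columns are undecided on a box $Q$, and that the activity of each on $Q$ depends on one coordinate only. Then successive splits divide $Q$ into at most $(m+1)(\nu+1)^{(L+1)(L+2)\ln(m+1)}$ boxes of constancy.*

*Proof.* For a cell $k$ of $Q$, let $y(k)$ be the lexicographically smallest $(\theta,\lambda)$ with $\lambda\ge0$ and $\theta+\lambda g_i\ge v_i$ for all active $i$. Its first component is $H(k)$, by (2.1). By Helly's theorem, $y(k)$ is already determined by the columns active throughout $Q$ together with at most $L+1$ undecided columns. So $y$ takes at most $N=(\nu+1)^{L+1}$ values.

For a box $Q'\subseteq Q$ put $U(Q')=\{y(k)\mid k\in Q',\ H(k)<\max_{Q'}H\}$. This set can only shrink when $Q'$ shrinks, and it is empty exactly when $H$ is constant on $Q'$. If it is non-empty, let $(\bar\theta,\bar\lambda)$ be a centerpoint of it. This point satisfies $\bar\lambda\ge0$ and the constraints of all columns active throughout $Q'$.

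Consider the columns undecided on $Q'$ whose constraints the centerpoint violates. For each coordinate $j$ on which one of them depends, let $t_j$ be the least threshold $a_{ij}$ among those depending on $j$. Split off the parts $k_j\ge t_j$ one after another. This gives at most $m+1$ boxes.

In a part that is split off, a violated column $i$ is active throughout. Its set $U$ therefore avoids the halfspace $\theta+\lambda g_i\le\bar\theta+\bar\lambda g_i$. In the last part the centerpoint is always feasible, so $H\le\bar\theta$ there and $U$ avoids the halfspace $\theta\ge\bar\theta$.

In both cases $|U|$ is multiplied by at most $1-1/(L+2)$. After at most $1+(L+2)\ln N$ rounds all sets $U$ are empty, and the bound follows. □

**Proposition 4.3.** *With a suitable branching rule, Algorithm 3 creates $O(S^{m/2+(L+1)(L+2)\ln(m+1)/2})$ nodes.*

*Proof.* We begin with the partition of Overmars and Yap [17]. Say that column $i$ *crosses* a box of cells $[k^-,k^+]$ in coordinate $j$ if $k_j^-<a_{ij}\le k_j^+$. For $j=1,\dots,m$ in turn, split every current box in coordinate $j$ at two kinds of thresholds:

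- those of the columns that cross it in an earlier coordinate;
- every $\lceil\sqrt n\rceil$th entry of the sorted list $a_{1j},\dots,a_{nj}$.

By induction, at most $\sqrt n$ columns cross a box in each processed coordinate, and no column crosses it in two of them. Step $j$ thus divides a box into at most $j\sqrt n+1$ parts. We obtain $O(n^{m/2})$ boxes, and Lemma 4.1 applies to each with $\nu\le m\sqrt n$. □

For fixed $L$, the best exponent attainable by Algorithm 3 is therefore $m/2+O(\log m)$.

We finally let $m$ grow and show that the logarithm in Lemma 4.1 is necessary. Call an instance *diagonal* if $S=m$, $\mathcal X=[0,1]^m$, $Q_0=(-1,1]^m$, $W=I$, $h_s=0$ and $q_s=v_se_s$ with $v_s>0$. Then $\Psi_s(\chi)=v_s\lceil\chi_s\rceil$. For $L=0$, branching in order of decreasing $v_s$ gives at most $m+1$ leaves. One moment condition changes this.

For general Boolean functions, a quasi-polynomial gap between covers and decision trees was found by Jukna, Razborov, Savický and Wegener [11]. Here the gap comes from a linear program in two variables. The repetition of variables below is borrowed from lower bounds for tree-like resolution [6].

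**Proposition 4.4.** *Let $L=1$.*

*(a) Every diagonal instance has a cover by at most $(m+1)^2$ boxes of constancy, and a suitable branching rule solves it with $m^{O(\log m)}$ nodes.*

*(b) For $m=2\cdot9^r$, $r\ge1$, there is a diagonal instance, with $X\subseteq\mathbb R^{m+1}$ a polytope given by $O(m^2)$ inequalities, on which every run of Algorithm 3 has at least $(3^r/r)^r=m^{\Omega(\log m)}$ leaves.*

*Proof.* We identify the cells with the points $k\in\{0,1\}^m$. By (2.1),

$$H(k)=\min_{\lambda\ge0}\max_s\,(v_sk_s-\lambda g_s). \tag{4.4}$$

Two columns per scenario suffice, with values $0$ and $v_s$. So Lemma 4.1 with $\nu=m$ gives the node bound in (a).

As in that lemma, each $y=y(k)=(\theta,\lambda)$ is determined by a set $J$ of at most two indices $s$ with $k_s=1$. Put $Z(y)=\{s\mid\theta+\lambda g_s<v_s\}$. The cells that equal $1$ on $J$ and $0$ on $Z(y)$ form a box containing $k$, and $H=\theta$ on this box. There are at most $(m+1)^2$ sets $J$. This proves (a).

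For (b) we first choose the lines $\theta=v_s-\lambda g_s$ in the $(\lambda,\theta)$-plane. A *wedge* is a point, its apex, together with two lines through it of opposite non-zero slopes. Let $\mathcal W_0$ be a single wedge. Let $\mathcal W_{t+1}$ consist of three copies of $\mathcal W_t$, obtained by positive scalings of the axes and translations, placed as follows.

- The apexes of the left, right and top copies lie within $0.1$, in the maximum norm, of $(-1,0)$, $(1,0)$ and $(0,1)$, respectively.
- Slopes have absolute value at most $1/2$ in the left and right copies, and at least $2$ in the top copy.

This is achieved by first fixing the ratio of the two scale factors and then shrinking both.

*Every line of one copy passes strictly below all apexes of another copy.* Indeed, a line of a side copy has height at most $0.1+1.2/2<0.9$ at the abscissae of the top apexes. A decreasing line of the top copy has height at most $1.1-2\cdot0.8<-0.1$ at those of the right apexes. Increasing lines are treated symmetrically. The property is preserved by the scalings and translations.

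Translate $\mathcal W_r$ so that all apexes have $\lambda>0$. Then raise it until all intercepts are positive and all apexes lie strictly above every line through the origin that is parallel to one of its lines. Give each of its $2\cdot3^r$ lines to $3^r$ scenarios. This defines $v_s$ and $g_s$ for $m=2\cdot9^r$ scenarios. The $g_s$ take both signs, so $\mathcal P\ne\emptyset$.

Next we choose the first stage. Let $C=\max H$, and note that $H\ge0$. Put
$$\varphi(\chi)=\max_{y=(\theta,\lambda)}\Big(-\theta-C\sum_{s\in Z(y)}\chi_s\Big),$$
where $y$ runs through the at most $(m+1)^2$ points $y(k)$. Take $X=\{(\chi,\zeta)\mid\chi\in[0,1]^m,\ \varphi(\chi)\le\zeta\le0\}$, with cost $\zeta$ and $T(\chi,\zeta)=\chi$.

Let $k\in\{0,1\}^m$. If $k$ vanishes on $Z(y)$, then $y$ is feasible at $k$, and its term is $-\theta\le-H(k)$, with equality for $y=y(k)$. Any other term is at most $-C$. Hence $\varphi(k)=-H(k)$. Since $\varphi$ is non-increasing, $F(\chi)\ge F(\lceil\chi\rceil)=0$, so $z^*=0$. A box with lowest cell $k^-$ and highest cell $k^+$ has $z(Q)\le H(k^-)-H(k^+)$. So $H$ is constant on every leaf.

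Each node of the tree fixes some coordinates of $k$ and leaves the others free. Say that a node has *state* $(t,n)$ if one of the copies of $\mathcal W_t$ in $\mathcal W_r$ satisfies two conditions:

- the line of every coordinate fixed at $1$ passes strictly below all its apexes;
- each of its lines is given to at least $n$ free coordinates.

The root has state $(r,3^r)$.

If $n\ge1$, such a node is not a leaf. To see this, let $(\lambda^*,\theta^*)$ be an apex of the copy. Taking $\lambda=\lambda^*$ in (4.4) gives $H(k^-)<\theta^*$. The two lines through the apex give $H(k^+)\ge\theta^*$.

We show by induction on the size of its subtree that a node of state $(t,n)$ has at least $\binom{t+n}t$ leaves in that subtree. This is trivial if $t=0$ or $n=0$. Otherwise the node branches on some coordinate $s$.

If the line of $s$ does not belong to the copy, the child $k_s=0$ has state $(t,n)$. If it does, that child has state $(t,n-1)$. The child $k_s=1$ then has state $(t-1,n)$, because the line passes below all apexes of another of the three subcopies. Pascal's identity completes the induction.

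The tree therefore has at least $\binom{r+3^r}{r}\ge(3^r/r)^r$ leaves. □

## 5 Conclusions

We have quantified the finiteness results of Riis and Andersen for fixed dimensions and a fixed number of moment conditions. With linear recourse, both the number of pieces and the longest run of either L-shaped algorithm have worst-case order $S^{\kappa_{\rm lin}}$ (Propositions 3.1 and 3.2). With integer recourse, under the assumptions of Section 4, the grid of $O(S^m)$ cells can be replaced by $O(S^{\kappa_{\rm int}})$ boxes, and this order cannot be lowered (Propositions 4.1 and 4.2). When $m$ grows, the smallest branch and bound tree can be quasi-polynomially larger than the smallest cover, even with one moment condition (Proposition 4.4).

Two questions remain open. For $d\ge2$, we do not know in general whether the lower bound of Proposition 3.2 can be made independent of tie-breaking. For $L+1<m$, we have not found the exact exponent of the best branching rule. Propositions 4.2 and 4.3 determine it only up to an additive term $O((L+1)^2\log m)$.

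## References

[1] S. Ahmed, M. Tawarmalani, and N.V. Sahinidis. A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Mathematical Programming*, 100:355–377, 2004.

[2] N. Amenta and G.M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[3] M. Bansal, K.-L. Huang, and S. Mehrotra. Decomposition algorithms for two-stage distributionally robust mixed binary programs. *SIAM Journal on Optimization*, 28:2360–2383, 2018.

[4] A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, 27:866–889, 2017.

[5] D. Bayer, I. Peeva, and B. Sturmfels. Monomial resolutions. *Mathematical Research Letters*, 5:31–46, 1998.

[6] E. Ben-Sasson, R. Impagliazzo, and A. Wigderson. Near optimal separation of tree-like and general resolution. *Combinatorica*, 24:585–603, 2004.

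[7] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[8] M. Biel and M. Johansson. Dynamic cut aggregation in L-shaped algorithms. arXiv:1910.13752, 2019.

[9] J.R. Birge and F.V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34:384–392, 1988.

[10] S.S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

[11] S. Jukna, A. Razborov, P. Savický, and I. Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity*, 8:357–370, 1999.

[12] H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38:982–1011, 2008.

[13] F. Luo, S. Dey, and S. Mehrotra. A cutting-plane and Benders' decomposition algorithm for two-stage distributionally robust convex programs. arXiv:2112.04160, 2021.

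[14] J. Matoušek. *Lectures on Discrete Geometry*. Springer, New York, 2002.

[15] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[17] M.H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, 20:1034–1045, 1991.

[18] M. Riis and K.A. Andersen. Applying the minimax criterion in stochastic recourse programs. Working Paper 2002/4, Department of Operations Research, University of Aarhus, 2002.

[19] S. Zhang and X.A. Sun. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759, 2020.
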